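# Determining the exact reconstruction threshold of correlated additive noise for sparse binary data

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard defense against spectral filtering is Gaussian noise whose covariance is $c$ times the sample covariance of the data. We determine how much of this noise is needed against *all* attacks, for a random table of $m$ records with $n$ independent binary attributes, each present with probability $p$. Let $h=np\log(1/p)$, and assume that $\log^5n\le np\le n/\log^5n$, that $m$ has order $n^2/h$, and that $c$ has order at least $n/h$. As $n\to\infty$, privacy is decided by comparing $h$ with $n/(2c)+n^2\log 2/(4m)$. If this sum is below $h$ by a constant factor, no attack improves on a trivial guess. If it is above $h$ by a constant factor, a computationally unbounded attack recovers the table, up to the order of its records, with vanishing relative error. The second term does not depend on $c$, so below a critical table size no amount of noise helps. For smaller tables, with $n\le m\le n^{2-\epsilon}/(np)^3$, all records are recovered exactly in polynomial time.

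**Keywords** Privacy preserving · Correlated noise · Disclosure analysis · Sparse matrix factorization

## 1 Introduction

In additive randomization, the owner of an $m\times n$ table $U$ releases $\tilde U=U+V$, where $V$ is noise. An attacker then computes an estimate $\hat U$. Kargupta et al. [13] and Huang et al. [12] showed that spectral filtering can remove much of an i.i.d. noise. Guo, Wu and Li [11] bounded the error of this attack, so that an owner could decide what noise to add and in what amount. In their experiments the filter did worst against their "type 3" noise, whose covariance is $c$ times that of the table itself.

An owner needs more than a guarantee against one attack. Type 3 noise also raises a difficulty of its own: its covariance is computed from the private records, so the noise carries information about them. Increasing $c$ does not dilute this information.

In this paper we find the exact threshold at which type 3 noise fails, for sparse transaction data. The cells of $U$ are independent Bernoulli variables with mean $p$. A record has about $k=np$ items and entropy about $h=k\log(1/p)$. We assume that $\log^5n\le k\le n/\log^5n$, that $m\asymp n^2/h$, and that $c\gtrsim n/h$. Records then far outnumber attributes. We prove that the information disclosed per record is

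$$(1+o(1))\min\Big\{h,\ \frac{n}{2c}+\frac{n^2\log 2}{4m}\Big\}.\tag{1}$$

The term $n/(2c)$ is what passes through the noise. The other term is what the noise itself gives away: half a bit for each pair of attributes, shared among the records.

The best relative reconstruction error jumps from one to zero where the two sides of the minimum meet. Here the attacker knows $p$ and $c$, has unlimited computation, and is not charged for the order of the records. When $c\asymp n/h$, the successful attack also places the records in their correct rows.

The main step is an exact first-order entropy formula for sparse binary matrix factorization from a noisy Gram matrix, when the number of factors is much larger than the dimension (Result 1). To our knowledge, earlier rigorous thresholds for this kind of problem with independent non-Gaussian entries require far fewer factors than dimensions.

Section 2 collects notation and tools. Section 3 defines the model and reduces it to a Gaussian one. Section 4 proves the entropy formula and the matching upper and lower bounds. Section 5 discusses related work and Sect. 6 concludes. The longer proofs are in the Appendix.

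## 2 Preliminaries

Logarithms are natural and limits are taken as $n\to\infty$. We write $H$ for entropy, $I$ for mutual information, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. Also $\mathrm{mmse}(\xi\mid\mathcal O)=E\|\xi-E[\xi\mid\mathcal O]\|^2$. The symbols $o_P$ and $O_P$ denote bounds in probability. Table 1 lists the remaining notation.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $k,\ \ell,\ h$ | $np,\ \ \log(1/p),\ \ k\ell$ |
| $X$ | The table with cells $(U_{ia}-p)/\sqrt{p(1-p)}$; its rows are $X_i$ |
| $\Gamma(X)$ | $X^TX/\sqrt m$ with its diagonal set to zero |
| $A,\ \Sigma(X)$ | The centered sample covariances of $U$ and $X$, with divisor $m$ |
| $s,\ \bar s,\ d$ | $1/c,\ \ 2p\ell,\ \ mp(1-p)$ |
| $\alpha,\ \beta$ | $s/\bar s=n/(2ch),\ \ n^2\log2/(4mh)$ |

We use three standard facts.

1. Let $\xi$ be a bounded random vector and $S'=\sqrt\Delta\,\xi+Z'$, with $Z'$ standard Gaussian and independent of $(\xi,\mathcal O)$. The I-MMSE formula [10] gives
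$$\tfrac\Delta2\,\mathrm{mmse}(\xi\mid\mathcal O,S')\le I(\xi;S'\mid\mathcal O)\le\tfrac\Delta2\,\mathrm{mmse}(\xi\mid\mathcal O).\tag{2}$$
2. Given $\mathcal O$, let $\xi'$ have the law of $\xi$ and be independent of $y$. For a positive function $\varphi$, the Donsker–Varadhan inequality gives
$$I(\xi;y\mid\mathcal O)\ge E\log\varphi(\xi,y,\mathcal O)-\log E\varphi(\xi',y,\mathcal O).\tag{3}$$
3. Consider a sum of independent positive semidefinite $j\times j$ matrices of norm at most $b$, whose expectation has spectrum in $[\mu_-,\mu_+]$. For $0<t\le1$, the sum has spectrum in $[(1-t)\mu_-,(1+t)\mu_+]$, except with probability $2j\exp(-t^2\mu_-/(3b))$ [20].

## 3 Analysis of correlated noise

### 3.1 Correlated noise revisited

The cells of $U$ are i.i.d. Bernoulli$(p)$. Given $U$, the rows of $V$ are i.i.d. $N(0,cA)$. Releasing $\tilde U=U+V$ is equivalent to releasing

$$R=\frac{\tilde U-p\mathbf 1\mathbf 1^T}{\sqrt{cp(1-p)}}=\sqrt s\,X+G\,\Sigma(X)^{1/2},$$

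where $G$ is an independent $m\times n$ standard Gaussian matrix. Except in Result 3, we work under the following assumption.

**Assumption 1** We have $\log^5n\le k\le n/\log^5n$, $\ \alpha\to\alpha_0\in[0,\infty)$, and $\beta\to\beta_0\in(0,\infty)$.

There is no upper limit on $c$. The assumption implies

$$mh\asymp n^2,\qquad d\asymp n/\ell,\qquad n/m\asymp p\ell\le\log^{-4}n,\qquad mp^2\to\infty,\qquad s=O(n/m).$$

For $m/2\le M\le m$ and $j\le n$, call an $M\times j$ standardized table *regular* if $\|X_i\|^2\le3n$ for every $i$ and $\|X^TX/M-I\|_2\le2/\log n$. A row has more than $2k$ ones with probability at most $e^{-k/3}$. Applying Fact 3 after replacing such rows by zero gives

$$P(X\text{ is not regular})\le\exp(-\Omega(\log^2n)).\tag{4}$$

### 3.2 Quantification of privacy

**Definition 1** An *attack* is a possibly randomized function $\hat U$ of $\tilde U$, $p$ and $c$. Its relative errors are

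$$re(U,\hat U)=\frac{\|\hat U-U\|_F}{\|U\|_F},\qquad re_*(U,\hat U)=\min_\Pi re(U,\Pi\hat U),$$

where $\Pi$ ranges over permutations of the rows.

The first measure is the one used in [11]. The second ignores the order of the records, which the release no longer reflects when $c$ is very large. The guess $\hat U=0$ has error one in both.

### 3.3 An equivalent Gaussian model

**Definition 2** The *Gaussian model* with parameters $(s,\gamma)$ consists of the observations

$$S=\sqrt s\,X+Z,\qquad Y=\sqrt\gamma\,\Gamma(X)+W.$$

Here $W$ is symmetric with zero diagonal. The entries of $Z$ and the above-diagonal entries of $W$ are independent standard Gaussians, independent of $X$.

Let $\mathcal T$ be the set of tables with the following properties.

- Every record has between $(1-\tau)k$ and $(1+\tau)k$ items, any two records share at most $\tau k$ items, and every column has at most $2mp$ ones.
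- $\|X\|_2^2\le2m$ and $\|\Sigma-I\|_2\le\tau$.
- $\|\sqrt m(\Sigma-I)-\Gamma\|_F\le\tau n$ and $|\,\|\Gamma\|_F-n|\le\tau n$.

If $\tau\to0$ slowly enough, then $P(X\in\mathcal T)\to1$. The first line follows from Chernoff bounds. The second follows from Eq. 4, since the mean row has expected squared norm $n/m$. For the third, the diagonal of $\sqrt m(X^TX/m-I)$ has expected squared norm $O(n/p)=o(n^2)$. Also, the variables $\Gamma_{ab}^2$ have mean one and bounded variance, and are independent for disjoint pairs.

Put $\Phi(X)=(\sqrt sX,\Gamma(X))$. In inner products of such pairs, only the above-diagonal entries of the second component are counted.

**Proposition 1** *Let $\hat Y=\sqrt m(R^TR/m-I)$. The release can be coupled with the Gaussian model $(s,1)$, for the same $X$, so that*

$$\max_{X'\in\mathcal T}\big|\langle(R,\hat Y)-(S,Y),\Phi(X')\rangle\big|=o_P(n^2).\tag{5}$$

*Moreover, $H(X\mid R)=H(X\mid S,Y)+o(n^2)$. This remains true if both sides are also conditioned on $\sqrt\Delta X+Z'$, with fresh Gaussian noise $Z'$.*

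*Proof* See Appendix. □

## 4 Bound analysis

### 4.1 Entropy analysis

Fix $\gamma>0$ and put $\beta_\gamma=n^2\log(1+\gamma)/(4mh)$. We build the table one column at a time. We begin with $s$ so large that almost no entropy remains, and lower $s$ as columns arrive. Half of the information supplied by a new column pays for its own entropy. The other half pays for lowering $s$.

The *system* $(M,j,s)$ is the Gaussian model for a table with $M$ rows and $j$ columns, in which the column sums are also observed. The divisor in $\Gamma$ stays $\sqrt m$. Write $\mathcal O$ for its observations, and set

$$\Psi(M,j,s)=H(X\mid\mathcal O),\qquad D(M,j,s)=\mathrm{mmse}(X_{11}\mid\mathcal O)\in[0,1].$$

All cells have the same mmse, by symmetry. A revealed row can be subtracted from $Y$ and from the column sums, which leaves the system $(M-1,j,s)$. Hence $D$ is nondecreasing in $M$. It is nonincreasing in $s$.

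**Proposition 2** *If $s=O(\bar s)$, then*

$$H(X_{11}\mid\mathcal O)\le(1-s/\bar s)_+\,p\ell\,D(M,j,s)+O(p\sqrt\ell).$$

*Proof* Let $u=U_{11}$, $\pi=P(u=1\mid\mathcal O)$ and $\pi_0=P(u=1\mid S_{11})$. The binary entropy of $\pi$ is at most

$$\pi\log(1/\pi)+\pi\le\pi(1-\pi)\log(1/\pi_0)+\pi_0+2\pi .$$

The right side has expectation $E[u(1-\pi)\log(1/\pi_0)]+3p$. Given $u=1$, the log-likelihood ratio $g$ of $S_{11}$ is $N(\mu,2\mu)$, with $\mu=s/(2p(1-p))\ge\ell s/\bar s$. Therefore

$$\log(1/\pi_0)\le\log(1+e^{\ell-g})\le(1-s/\bar s)_+\ell+\log2+|g-\mu|.$$

It remains to note that $E[u(1-\pi)]=E[\pi(1-\pi)]\le pD$. □

A new column yields a noisy sum of the rows in which it has a one. We measure what such a sum tells about one of its terms by

$$J_l(M,j,s)=I\Big(X_1;\ z+\sqrt{\gamma/d}\,\textstyle\sum_{i\le l}X_i\ \Big|\ \mathcal O\Big),$$

where $z$ is a fresh standard Gaussian vector. The next bound is the key estimate.

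**Proposition 3** *Fix $\epsilon\in(0,1/4)$. Let $E_s$ denote the average over an interval of length $\epsilon\bar s$ in $[0,\infty)$. Uniformly in this interval, in $m/2\le M\le m$, in $j\le n$ and in $1\le l\le2d$,*

$$E_sJ_l(M,j,s)\ge e^{-2\epsilon}\,\frac{\gamma j\,E_sD(M,j,s)}{2(d+\gamma l)}-o(\ell).$$

*Proof* See Appendix. □

**Result 1 (Residual entropy)** Under Assumption 1, for every fixed $\gamma>0$, the Gaussian model satisfies

$$H(X\mid S,Y)=\big[(1-\alpha-\beta_\gamma)_++o(1)\big]\,mh .$$

*Proof* We have $H(X)=(1+o(1))mh$. The capacity bound for Gaussian channels gives

$$I(X;S,Y)\le\tfrac12smn+\tfrac14n^2\log(1+\gamma)=(\alpha+\beta_\gamma)mh .$$

This proves the lower bound on the entropy.

For the upper bound, fix $\epsilon\in(0,1/4)$. Let $M$ be uniform on the integers in $[(1-\epsilon)m,m]$, and let $\omega$ be independent and uniform on $[0,\epsilon]$. Put

$$s_j=\bar s\,\big[(1-\beta_\gamma j/n)_++\omega\big].$$

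Let $\Psi_j$ and $D_j$ be the averages of $\Psi(M,j,s_j)$ and $D(M,j,s_j)$, with $\Psi_0=D_0=0$.

Add a column $x$ to the system $(M,j,s_j)$. Let $\mathcal O^+$ be the enlarged observations, and let $y=\sqrt{\gamma/m}\,X^Tx+z$ be the new entries of $Y$. By the chain rule,

$$\Psi(M,j+1,s_j)-\Psi(M,j,s_j)=H(x\mid\mathcal O^+)-I(X;y\mid x,\mathcal O).\tag{6}$$

We bound these two terms, and then the cost of passing from $s_j$ to $s_{j+1}$.

First, $(1-s_j/\bar s)_+\le\beta_\gamma j/n$ and $s_{j+1}\le s_j$. By Proposition 2, the average of $H(x\mid\mathcal O^+)$ is at most

$$\tfrac14\,jD_{j+1}\log(1+\gamma)+o(n).\tag{7}$$

Second, suppose that the new column has $N$ ones. Since the column sums are known, $y$ is equivalent to $z$ plus $\sqrt{\gamma/d}$ times the sum of the corresponding $N$ rows. Revealing these rows one at a time gives

$$I(X;y\mid x,\mathcal O)=E_N\sum_{l=1}^NJ_l(M-N+l,j,s_j).$$

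With probability $1-o(1)$ we have $(1-2\epsilon)d\le N\le2d$. Keep the terms with $l\le(1-2\epsilon)d$, apply Proposition 3, and use $D(M-N+l,j,s_j)\ge D(M-\lceil2d\rceil,j,s_j)$. Shifting $M$ by $\lceil2d\rceil=o(m)$ changes the average of $D$ by $o(1)$. Since $d\ell\asymp n$, the average of $I(X;y\mid x,\mathcal O)$ is at least

$$\tfrac12\,jD_j\log(1+\gamma)-O(\epsilon n).\tag{8}$$

Third, $s_j-s_{j+1}\le\bar s\beta_\gamma/n$. By Eq. 2, lowering $s_j$ to $s_{j+1}$ raises the average entropy by at most

$$\tfrac14\,(j+1)D_{j+1}\log(1+\gamma).\tag{9}$$

Equations 6–9 give, uniformly in $j$ for large $n$,

$$\Psi_{j+1}-\Psi_j\le\tfrac12\log(1+\gamma)\,\big[(j+1)D_{j+1}-jD_j\big]+O(\epsilon n).$$

The unknown errors $D_j$ telescope, and we obtain $\Psi_n=O(\epsilon n^2)$.

Choose $M$ and $\omega$ that do no worse than this average. The $m-M$ omitted rows have entropy $O(\epsilon n^2)$, and the column sums have entropy at most $n\log(m+1)$. So the full Gaussian model with parameter $s_n$ has residual entropy $O(\epsilon n^2)$. By Eq. 2, changing $s_n$ to $s$ adds at most

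$$\tfrac12mn(s_n-s)_+\le\big[(1-\alpha-\beta_\gamma)_++\epsilon\big]mh .$$

Since $\epsilon$ is arbitrary, the result follows. □

Taking $\gamma=1$ and using Proposition 1 proves Eq. 1.

**Corollary 1** *Under Assumption 1, $I(U;\tilde U)=(1+o(1))\min\{1,\alpha+\beta\}\,mh$.*

### 4.2 Upper bound analysis

Small residual entropy yields a short list of candidate tables. The attacker uses most of the signal to form this list, and the rest to choose from it.

**Strategy 1** Suppose $\alpha_0+\beta_0>1$. Fix $t\in(0,1)$ with $t\alpha_0+\beta_0\log_2(1+t)>1$, and let $\delta\to0$ slowly.

1. Draw a standard Gaussian vector $Z'$ with the shape of $\Phi$. Form $\hat P_1=\sqrt t\,(R,\hat Y)+\sqrt{1-t}\,Z'$ and $\hat P_2=\sqrt{1-t}\,(R,\hat Y)-\sqrt t\,Z'$.
2. Give each $X'\in\mathcal T$ a weight proportional to $P(X=X')\exp(\sqrt t\langle\hat P_1,\Phi(X')\rangle-\frac t2\|\Phi(X')\|^2)$, with total weight one. List the tables of weight at least $e^{-\delta n^2}$.
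3. Return the listed table that maximizes $\langle\hat P_2,\Phi(X')\rangle-\frac12\sqrt{1-t}\,\|\Phi(X')\|^2$. If the list is empty, return any table in $\mathcal T$.

For very large $c$ we also need to know that an approximate Gram matrix determines the records.

**Proposition 4** *Let $\beta_0>\log2$. Let $X'$ be a random element of $\mathcal T$, depending on $X$ in any way, with binary table $U'$. If $\|\Gamma(X')-\Gamma(X)\|_F=o_P(n)$, then $re_*(U,U')\to0$ in probability.*

*Proof* See Appendix. □

**Result 2 (Upper bound)** Under Assumption 1, if $\alpha_0+\beta_0>1$, then Strategy 1 achieves $re_*(U,\hat U)\to0$ in probability. If also $\alpha_0>0$, then $re(U,\hat U)\to0$ in probability.

*Proof* Define $P_1,P_2$ as in step 1, with $(S,Y)$ in place of $(R,\hat Y)$. Then $P_1$ is the Gaussian model $(ts,t)$, and $P_2=\sqrt{1-t}\,\Phi(X)+Z_2$ with $Z_2$ standard Gaussian and independent of $(X,P_1)$.

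By Result 1, the posterior given $P_1$ and $X\in\mathcal T$ assigns mass $e^{-o_P(n^2)}$ to the true table. By Eq. 5, the weights in step 2 agree with this posterior up to a uniform factor $e^{o_P(n^2)}$. If $\delta\to0$ slowly enough, the list therefore contains $X$ with probability tending to one. It is also contained in the set of tables of posterior mass at least $e^{-2\delta n^2}$. This set depends only on $P_1$ and has at most $e^{2\delta n^2}$ elements.

Let $\hat X$ be the output and $v=\Phi(\hat X)-\Phi(X)$. Step 3, Eq. 5 and a Gaussian union bound over that set give, with probability tending to one,

$$\tfrac12\sqrt{1-t}\,\|v\|^2\le\langle Z_2,v\rangle+o(n^2)\le\sqrt{6\delta}\,n\|v\|+o(n^2).$$

Hence $\|v\|=o_P(n)$. If $\alpha_0>0$, then $s\asymp n/m$, so $\|\hat X-X\|_F^2=o_P(mn)$ and $re\to0$. If $\alpha_0=0$, then $\beta_0>1$ and Proposition 4 applies. □

Strategy 1 takes exponential time. Smaller tables can be attacked efficiently.

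**Result 3 (Efficient attack)*** Fix $\epsilon\in(0,1)$. Suppose $k\ge\log^5n$ and $n\le m\le n^{2-\epsilon}/k^3$. For every $c>0$, an attack running in time $n^{O(1/\epsilon^2)}$ returns exactly the set of records, with probability tending to one.

*Proof* Put $\lambda=mp^2$, so that $p\le\lambda\le n^{-\epsilon}/k$. With probability tending to one, every column has at most $2mp$ ones. Given such a table, $E[\tilde U^T\tilde U\mid U]/(1+c)$ differs from $U^TU$ by $O(\lambda)$ in each entry. By Gaussian and chi-square tail bounds, all entries of $\tilde U^T\tilde U/(1+c)$ are within $O_P(\sqrt{\lambda\log n})$ of their conditional means. Rounding thus reveals the graph in which two items are adjacent when they share a record.

Let $r=\lceil4/\epsilon\rceil$. The expected number of records containing $v\ge2$ given items is $mp^v\le\lambda^{v-1}$. This gives two union bounds.

- With probability at least $1-mn(kr\lambda)^r\to1$, no item outside a record is adjacent to $r$ items of that record.
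- The probability that some clique of $r^2$ items meets every record in fewer than $r$ items is $O(n^{r^2}\lambda^{r(r^2-1)})\to0$. Indeed, a record containing $v<r$ of the items covers at most $(v-1)r/2$ edges.

Hence every clique of size $r^2$ lies in a record, and this record consists of the clique and its common neighbors. Every record has at least $r^2$ items with probability tending to one. So enumerating these cliques finds exactly the records. □

### 4.3 Lower bound analysis

**Result 4 (Lower bound)** Under Assumption 1, if $\alpha_0+\beta_0<1$, then every attack has $re_*(U,\hat U)\ge1-o_P(1)$.

*Proof* Fix $\alpha'>0$ with $\alpha_0+\alpha'+\beta_0<1$. Let $S'=\sqrt\Delta X+Z'$ with $\Delta=\alpha'\bar s$. The pair $(S,S')$ is equivalent to one observation with parameter $s+\Delta$. Proposition 1 and Result 1 therefore give

$$I(X;S'\mid R)=(\alpha'+o(1))\,mh=(1+o(1))\tfrac\Delta2mn .$$

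Include the attacker's random seed in $R$. Let $\theta$ record the best permutation $\Pi$, and which of $\Pi\hat U$ and $0$ is closer to $U$. Then $H(\theta)\le\log(2\,m!)=o(mh)$. By Eq. 2,

$$I(X;S'\mid R)\le H(\theta)+\tfrac\Delta2\,\mathrm{mmse}(X\mid R,\theta)\le o(mh)+\frac{\Delta\,E\big[\min\{re_*^2,1\}\,\|U\|_F^2\big]}{2p(1-p)} .$$

Since $\|U\|_F^2/(mnp)\to1$ in mean, $\min\{re_*,1\}\to1$ in probability. □

Results 2 and 4 tell the owner how much noise is needed. Let $m^*=n^2\log2/(4h)$.

**Corollary 2** *Under Assumption 1, let $m/m^*\to a$. If $a<1$, the table can be reconstructed up to the order of its records, however large $c$ is. If $a>1$, the critical noise level is*

$$c^*=\frac{n}{2h}\cdot\frac{a}{a-1}.$$

*For fixed $\epsilon>0$, the best achievable $re_*$ tends to zero when $c\le(1-\epsilon)c^*$, and to one when $c\ge(1+\epsilon)c^*$.*

These thresholds also cover correlated attributes generated from independent sparse features. Suppose the table is $UB$, where $B$ is public and has full row rank. Type 3 noise then produces $\tilde UB$ in distribution, so the results apply with the error measured on the features $U$.

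## 5 Related work

Correlated noise goes back at least to Kim [14], and was proposed as a defense against spectral reconstruction in [12]. The lower bound in [11] comes from Mirsky's theorem and concerns estimates of prescribed rank. Result 4 concerns every estimate, at the price of a distributional assumption. Reconstruction from noisy aggregate statistics begins with Dinur and Nissim [8]. Cairney-Leeming et al. [7] recently studied a reconstruction transition under differential privacy.

All-or-nothing transitions are known for sparse regression [19] and for sparse rank-one matrices and tensors [3, 18]. Barbier, Ko and Rahman [2] use a cavity method to analyze symmetric factorization when the rank grows slowly. For rank proportional to the dimension, Barbier et al. [1] propose a phase diagram based on mean-field theory and simulations. Result 1 is a rigorous formula for sparse factors with rank $m\gg n$. Covariance-based activity detection [9] also recovers nearly $n^2$ vectors, but selects them from a known random codebook. In our problem every sparse binary vector is a candidate, and candidates overlap heavily.

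Several ideas in the proofs are borrowed. Adding one column at a time is the cavity method. Averaging over a small amount of side information to stabilize a posterior follows Montanari [17]. The test function in Proposition 3 is the Gaussian decoding metric analyzed by Lapidoth [15]. Integrating an entropy derivative to locate a threshold is the area argument of coding theory [16]. Recovering cliques from their union, as in Result 3, was studied in [4, 6]. That Gaussian mixing of records is differentially private when the table is sufficiently well conditioned relative to single records was shown in [5]; our results describe where such mixing fails.

## 6 Conclusion and future work

For random sparse binary tables under Assumption 1, we have determined the information disclosed by type 3 noise and the exact point at which it stops protecting the records. The noise defeats spectral filtering by imitating the sample covariance, but in doing so it discloses that covariance. Below $n^2\log2/(4h)$ records, this disclosure alone determines the table up to a vanishing relative error and the order of its rows.

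The results are asymptotic and assume independent features of equal frequency. We do not know whether a polynomial-time attack reaches the threshold; Result 3 stops well short of it. The threshold for dense data, where $m$ and $n$ are comparable, also remains open.

## Appendix: Proof

*Proof of Proposition 1* We may assume $X\in\mathcal T$. By the Bartlett decomposition, $G=QT$, where $Q$ is a uniformly random $m\times n$ matrix with orthonormal columns and $T$ is upper triangular and independent of $Q$. The entries of $T$ are independent, standard Gaussian above the diagonal, and $T_{aa}\sim\chi_{m-a+1}$. So $N=T-\sqrt mI$ has $\|N\|_F=O_P(n)$ and $\|N\|_2=O_P(\sqrt n)$. Its diagonal has Frobenius norm $o_P(n)$.

Set $W_{ab}=T_{ab}$ for $a<b$, and $Z=QT^*$ with $T^*$ an independent copy of $T$. Then $(X,Z,W)$ has the law required by Definition 2.

Let $B=T\Sigma^{1/2}$, so that $R=\sqrt sX+QB$. With errors in Frobenius norm, the definition of $\mathcal T$ gives $B=\sqrt mI+N+\Gamma/2+o_P(n)$. Also $\|B-\sqrt mI\|_2=o_P(\sqrt m)$. Consequently

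$$(B^TB-mI)/\sqrt m=Y+o_P(n).\tag{10}$$

There are $e^{O(mp\ell)}=e^{O(n)}$ possible columns $x'$ of a table in $\mathcal T$, each with $\|x'\|^2\le3m$. The ratio $\|Q^Tx'\|^2/\|x'\|^2$ has a Beta$(n/2,(m-n)/2)$ law. It exceeds $Cn/m$ with probability at most $e^{-C'n}$, where $C'\to\infty$ with $C$. A union bound gives

$$\max_{X'\in\mathcal T}\|Q^TX'\|_F=O_P(n).\tag{11}$$

All estimates below are uniform over $X'\in\mathcal T$. Since $s\to0$,

$$\langle R-S,\sqrt sX'\rangle=\sqrt s\,\langle B-T^*,Q^TX'\rangle=o_P(n^2).\tag{12}$$

Define $F'=(R-\sqrt sX')^T(R-\sqrt sX')/m-I$. Expanding $R-\sqrt sX'=QB+\sqrt s(X-X')$ and using Eqs. 10 and 11, we get

$$\|\sqrt mF'-Y\|_F=o_P(n)+O_P(\sqrt s\,n)+O(s\sqrt{mn})=o_P(n).\tag{13}$$

The same bound holds for $X'=0$, so $\|\hat Y-Y\|_F=o_P(n)$. With Eq. 12, this proves Eq. 5.

Now let $E'=\Sigma(X')-I$. Up to an additive constant, the log-likelihood of $X'$ given $R$ is

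$$-\tfrac m2\log\det(I+E')-\tfrac m2\,\mathrm{tr}\big[(I+E')^{-1}(I+F')\big]=-\tfrac12\|R-\sqrt sX'\|_F^2+\tfrac m2\langle E',F'\rangle-\tfrac m4\|E'\|_F^2+O_P(\tau n^2).$$

By Eqs. 12 and 13, the right side equals

$$-\tfrac12\|S-\sqrt sX'\|_F^2-\tfrac14\|Y-\Gamma(X')\|_F^2+o_P(n^2),$$

up to terms that do not involve $X'$. This is the log-likelihood of the Gaussian model. An additional independent observation contributes the same term to both.

Both posteriors give $\mathcal T$ mass $1-o_P(1)$. Hence the logarithms of the two posterior masses of the true table differ by $o_P(n^2)$. Divided by $n^2$, these logarithms are uniformly integrable: the log prior mass is $O(n^2)$ in $L^2$, and the ratio of prior to posterior mass has expectation at most one. Taking expectations proves the entropy statements. □

*Proof of Proposition 3* Let $\bar X$ be the mean row, which is determined by $\mathcal O$. Put

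$$w_i=\sqrt{\gamma/d}\,(X_i-\bar X),\qquad v(\xi)=\sqrt{\gamma/d}\,(\xi-E[X_1\mid\mathcal O]),\qquad v=v(X_1).$$

Then $\sum_iw_i=0$, $\ E\|v\|^2=\gamma jD/d$, and $E\|v\|^4=O(\ell^2)$. On regular tables, $\|w_i\|^2\le C\ell$.

Let $\mathcal A$ be an independent uniform $(l-1)$-subset of $\{2,\dots,M\}$, and let $y=z+w_1+\sum_{i\in\mathcal A}w_i$. By symmetry and the independence of $\mathcal A$,

$$J_l=I(X_1;y\mid\mathcal O,\mathcal A)\ge I(X_1;y\mid\mathcal O).$$

Put $L=\log^{3/2}n$. Given $\mathcal O$, call a possible row $\xi$ *heavy* if

$$P\big(X\text{ is regular and }\max_i|\langle v(\xi),w_i\rangle|>\epsilon\ \big|\ \mathcal O\big)>e^{-L}.$$

*Step 1: the true row is rarely heavy.* Draw $\lceil e^L\rceil$ tables independently from the posterior given $\mathcal O$. If $X_1$ is heavy, then with probability at least $1/2$ one of them is regular and has a scaled centered row $w$ with $|\langle v,w\rangle|>\epsilon$. Let $\theta$ name the first such table and row, together with the sign of $\langle v,w\rangle$. If there is none, let $\theta$ take a null value.

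Let $\mathcal G$ consist of $\mathcal O$, the sampled tables and $\theta$. Then $I(X_1;\mathcal G\mid\mathcal O)\le H(\theta)\le2L$. Whenever $\theta$ is not null, $\|E[v\mid\mathcal G]\|^2\ge\epsilon^2/(C\ell)$. Writing $D(s)=D(M,j,s)$, we obtain

$$\frac{\epsilon^2}{2C\ell}\,P(X_1\text{ heavy})\le\frac\gamma d\big[jD(s)-\mathrm{mmse}(X_1\mid\mathcal G)\big].\tag{14}$$

For a fresh observation $S'=\sqrt\Delta X_1+Z'$, Eq. 2 gives

$$\tfrac\Delta2\,jD(s+\Delta)\le I(X_1;S'\mid\mathcal O)\le2L+\tfrac\Delta2\,\mathrm{mmse}(X_1\mid\mathcal G).$$

So the bracket in Eq. 14 is at most $n[D(s)-D(s+\Delta)]+4L/\Delta$.

Take $\Delta=\delta\bar s$ with $\delta=\sqrt{L/(k\ell)}$. Since $0\le D\le1$, we have $E_s[D(s)-D(s+\Delta)]\le\delta/\epsilon$. As $n/d\asymp\ell$ and $k\ge\log^5n$,

$$E_sP(X_1\text{ heavy})=O(\ell^2\delta)=O\big(\sqrt{\ell^3L/k}\big)=o(1).\tag{15}$$

*Step 2: an independent row scores low.* Let $\kappa=e^{2\epsilon}(1+\gamma l/d)$ and

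$$f(\xi,y)=\frac{\langle v(\xi),y\rangle-\frac12\|v(\xi)\|^2}{\kappa},\qquad\varphi(\xi,y)=1+\mathbf 1\{\xi\text{ not heavy}\}\,e^{\min\{f,L\}}.$$

Let $\xi'$ be an independent posterior copy of $X_1$, and put $v'=v(\xi')$. Consider the event that $X$ is regular and $|\langle v',w_i\rangle|\le\epsilon$ for all $i$. By Eq. 4 and the definition of heavy, its complement contributes at most $1+o(1)$ to $E[\varphi(\xi',y)-1]$.

On this event, condition on $X$, $\xi'$ and $\mathcal O$. Regularity gives $\sum_i\langle v',w_i\rangle^2\le e^\epsilon(M-1)\gamma\|v'\|^2/d$. We use Maclaurin's inequality, the bound $e^x\le1+x+e^\epsilon x^2/2$ for $|x|\le\epsilon$, and $\sum_{i\ge2}w_i=-w_1$. They give

$$E_{\mathcal A}\prod_{i\in\mathcal A}e^{\langle v',w_i\rangle/\kappa}\le\Big(\frac1{M-1}\sum_{i\ge2}e^{\langle v',w_i\rangle/\kappa}\Big)^{l-1}\le\exp\Big(\epsilon+\frac{e^{2\epsilon}\gamma l\,\|v'\|^2}{2d\kappa^2}\Big).$$

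The terms $w_1$ and $z$ contribute a further factor of at most $\exp(\epsilon+\|v'\|^2/(2\kappa^2))$. So the conditional expectation of $e^{f(\xi',y)}$ is at most $e^{2\epsilon}$. Hence $E\varphi(\xi',y)=O(1)$.

*Step 3: the true row scores high.* Write $f=f(X_1,y)$. Since $w_1-v$ is determined by $\mathcal O$, we have $E\langle v,w_1\rangle=E\|v\|^2$. Averaging over $\mathcal A$ gives

$$Ef=\frac1\kappa\Big(\frac12-\frac{l-1}{M-1}\Big)E\|v\|^2=\frac{\gamma jD}{2\kappa d}-o(\ell).$$

Given a regular table and $\mathcal O$, the variable $\langle v,y\rangle$ has mean of size at most $\|v\|\|w_1\|$ and variance $O(\|v\|^2)$. Irregular tables are negligible by Eq. 4, because all rows have polynomially bounded norm. Thus $Ef^2=O(\ell^2)$, and

$$E\log\varphi(X_1,y)\ge Ef-\sqrt{Ef^2\,P(X_1\text{ heavy})}-Ef^2/L .$$

By Eq. 15, the last two terms average to $o(\ell)$. Equation 3 and Step 2 complete the proof, since $\ell\to\infty$. □

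For a set $T$ of items and a binary row $u$, let

$$\psi_T(u)=\sum_{a<b,\ a,b\in T}(u_a-p)(u_b-p),$$

and let $N_T$ be the number of ones of $u$ in $T$.

**Lemma 1** *Fix $C_0>0$ and let $\theta=C_0\ell/k$. There is $\eta>0$ such that, for a random row and uniformly over $K\subseteq T$ with $|T|\le2k$,*

$$E\big[e^{\theta(\psi_T-\psi_K)}\,\mathbf 1\{N_T\le\eta k\}\big]\le\exp\Big(\tfrac14\theta^2p^2(|T|^2-|K|^2)+o(p^2\ell^2)\Big).$$

*Proof* The variable $\psi_T-\psi_K$ has mean zero and variance at most $p^2(|T|^2-|K|^2)/2$. We have $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ and $1+x+x^2/2\ge0$. Since $N_K\le N_T$, it suffices to prove, for every $T$ with $2\le|T|\le2k$, that

$$E\big[|\theta\psi_T|^3e^{2\theta|\psi_T|}\,\mathbf 1\{N_T\le\eta k\}\big]=o(p^2\ell^2).\tag{16}$$

Write $N=N_T$, $t=|T|$ and $\mu=tp$. Then

$$2\psi_T=N(N-1)-2p(t-1)N+t(t-1)p^2,\qquad2|\psi_T|\le(N-\mu)^2+N+\mu .$$

Using the first expression when $\mu\le1$ and the second otherwise gives $E|\psi_T|^3=O(\mu^2+\mu^3)$. When $|N-\mu|\le\sqrt{k/\ell}$, the quantity $\theta|\psi_T|$ is bounded. This range therefore contributes $O(\theta^3(\mu^2+\mu^3))=o(p^2\ell^2)$ to Eq. 16.

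Outside this range, $|\psi_T|\le(N-\mu)^2$. The Chernoff bound gives $P(N=\nu)\le e^{-g(\nu)}$, where $g(\nu)=\nu\log(\nu/\mu)-\nu+\mu$. The ratio $g(\nu)/(\nu-\mu)^2$ is decreasing in $\nu$, so it is at least $\ell/(2\eta k)$ for $\nu\le\eta k$. If $\eta\le1/(12C_0)$, each remaining value of $N$ contributes $O(e^{-g(\nu)/2})$. For these values,

$$g(\nu)=\Omega\big(\min\{1/(p\ell),\sqrt{k/\ell}\}\big)=\Omega(\log^2n),$$

so their total is negligible. □

*Proof of Proposition 4* Let $\rho=\sqrt{\log2/\beta}$, which tends to a limit in $(0,1)$. Then $mp^2=\rho^2k/(4\ell)$. We apply Lemma 1 with $\theta=4\ell/(\rho k)$; its proof is uniform for bounded $C_0$.

Let $u_i$ be the true rows and $T_i$ their item sets. Give each set $T$ the score $\Lambda(T)=\sum_i\psi_T(u_i)$, and put $q(T)=\max_i|T\cap T_i|/k$. We claim that with probability tending to one, all $T$ with $|T|\le(1+\tau)k$ satisfy

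$$\Lambda(T)\le\tfrac12k^2\big[1-(1-\rho)(1-q(T))+o(1)\big].\tag{17}$$

Let $\mathcal J=\{i:|T\cap T_i|>\eta k\}$, $\ K=T\cap\bigcup_{i\in\mathcal J}T_i$, and $x=|K|/k$. When $X\in\mathcal T$, distinct records share $o(k)$ items. Therefore $|\mathcal J|\le2/\eta$, and the rows in $\mathcal J$ contribute at most $\frac12k^2(q(T)x+o(1))$ to the score.

For the other rows we take a union bound, conditioning on the rows in $\mathcal J$. There are $e^{o(h)}$ choices of $(\mathcal J,K)$. For each there are at most $e^{(1-x+o(1))h}$ choices of $T\setminus K$. Since $mp^2\ell^2=O(h)$, Lemma 1 and Markov's inequality give, simultaneously for all $T$,

$$\sum_{i\notin\mathcal J}(\psi_T-\psi_K)(u_i)\le\frac{(1-x)h}{\theta}+\frac{\theta mp^2k^2(1-x^2)}4+o(k^2)\le\tfrac12k^2\big[\rho(1-x^2)+o(1)\big].$$

Next apply the lemma to the pair $(K,\emptyset)$, with $\theta$ replaced by an arbitrarily small constant multiple of itself. The same $\eta$ works, and the union is over only $e^{o(h)}$ choices. This gives $\sum_{i\notin\mathcal J}\psi_K(u_i)\le o(k^2)$.

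Either $x=0$ or $q(T)\le x\le1+o(1)$. In both cases

$$q(T)x+\rho(1-x^2)\le1-(1-\rho)(1-q(T))+o(1),$$

which proves Eq. 17.

Now let $T_i'$ be the records of $U'$, and put $r_a=\sum_iU'_{ia}-mp/2$. Direct expansion gives

$$\sum_i\Lambda(T_i')=mp^2(1-p)^2\sum_{a<b}\Gamma_{ab}(X)\Gamma_{ab}(X')+\sqrt m\,p^2(1-p)\,r^T\Gamma(X)\mathbf 1 .$$

By hypothesis, the first term is $(1+o_P(1))\,mk^2/2$. Since $\|r\|\le2mp\sqrt n$ and $E\|\Gamma(X)\mathbf 1\|^2\le n^2$, the second is $O_P(mk^2p\sqrt{m/n})=o_P(mk^2)$.

Comparing with Eq. 17, the average of $q(T_i')$ tends to one in probability. So all but a vanishing fraction of the records of $U'$ differ from some true record in $o(k)$ items. These true records are distinct, because the records of $U'$ pairwise share $o(k)$ items. Extending this matching to a permutation $\Pi$ gives $\|\Pi U'-U\|_F^2=o_P(mk)$. □
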